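# Exact Uniform Rates for Risk Sets with Many Entries and Exits

Claude

*Autonomous unpublished manuscript*

**Abstract** The denominator of a delta sequence ratio is a mean of i.i.d. marked indicators of random sets. We determine its worst-case uniform error on a compact interval when the paths are right-continuous, take values in $[0,1]$ and have finite total variation with a given tail bound. For every tail bound, the worst expected error equals an explicit integral, up to a factor arbitrarily close to one and a remainder of order $n^{-1/2}$. One random set attains this for all sample sizes, and adding the Chung–Smirnov term gives the exact worst-case almost sure envelope. We find the minimax risk to the same precision. It is attained, without knowledge of the tail, by shrinking rough paths towards $1/2$. We deduce necessary and sufficient conditions for the rates $\sqrt{\log(n)/n}$ and $\sqrt{\log\log(n)/n}$, and for the central limit theorem, to hold throughout the class.

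**Keywords** risk set · total variation · empirical process · greatest convex minorant · minimax risk

**Mathematics Subject Classification** 62G05 · 62G20 · 62N02 · 60F15

## 1 Introduction

Hazard estimators divide by the fraction of subjects at risk. Under right-censoring a subject is at risk on a half-line, and the uniform error of this fraction obeys the law of the iterated logarithm of Smirnov and [Chung(1949)]. Left-truncation replaces the half-line by an interval. For their delta sequence ratios, [Poniatowski and Weißbach] admit arbitrary i.i.d. random sets $H_i$ with bounded marks $\Gamma_i^x$ and use the denominator

$$G_n(x)=\frac1n\sum_{i=1}^n \mathbf 1_{\{x\in H_i\}}\Gamma_i^x. \tag{1}$$

Their Theorem 2 asserts the uniform rate $\sqrt{\log(n)/n}$ in this generality. Its proof passes from fixed $x$ to the supremum without further argument. The rate is valid for the intervals in their applications, but Section 5 shows that it can fail for finite unions of intervals. This raises a question: how often may a subject enter and leave the risk set, and what exactly does frequent switching cost?

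Bracketing gives sufficient conditions. It covers bounded monotone processes and yields upper bounds with unspecified constants (see [Ossiander(1987)] and [van der Vaart and Wellner(1996)]). The order of our upper bounds can be obtained in that way. For binary sequences with independent coordinates, [Blanchard and Voráček(2024)] determined the uniform error up to constant factors, and [Cohen et al(2024)] gave minimax lower bounds. For dependent coordinates, [Blanchard et al(2024)] proved an expected error of order at most $\sqrt{\log(n)/n}$ under an integrability condition on covering numbers, and constructed counterexamples on trees.

We give the worst case and the minimax risk, with matching leading constants, for every tail bound on the total variation. The results are asymptotically exact whenever the worst-case error is of larger order than $n^{-1/2}$. A logarithmic moment of the number of switches is enough for the rate claimed for (1), while for heavier tails (1) can fail to be asymptotically minimax. Two ideas come from elsewhere. The sharp form of Pinsker's inequality is that of [Vajda(1970)] and [Fedotov et al(2003)]. Convex hulls govern the maximum in the Gaussian generalized random energy model (see [Derrida(1985)] and [Bovier and Kurkova(2004)]), and our extremal set is a binomial relative of that model.

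## 2 Model and Notation

We scale the marks to $[0,1]$ and write $Y_i(x)=\mathbf 1_{\{x\in H_i\}}\Gamma_i^x$. Let $T:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous with $T(\infty)=0$. The class $\mathcal C(T)$ is defined by two conditions.

(V1) $Y,Y_1,Y_2,\dots$ are i.i.d. processes on $[A,B]$, $A<B$, with right-continuous paths and values in $[0,1]$.

(V2) The total variation $V$ of $Y$ is finite, and $L=\log(1+V)$ satisfies $P(L>t)\le T(t)$ for all $t\ge0$.

For unit marks, $V$ counts the entries and exits. Put $G(x)=EY(x)$, and let $\|\cdot\|$ be the supremum norm on $[A,B]$.

Let $Q(s)=\inf\{t\ge0:T(t)\le1-s\}$ for $0\le s<1$. Let $W$ be the greatest convex minorant of $Q$, and let $w$ be its right derivative. As $Q(0)=0$, we have $w\ge 0$ and $W(s)=\int_0^sw$.

For $a,p\in[0,1]$ let $h(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$, with the usual boundary conventions. Define

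$$\tau(u)=\max\{|a-p|:h(a,p)\le u\},\qquad \kappa(u)=\tfrac12\sqrt{1-e^{-2u}}.$$

The function $\tau$ is the inverse of Vajda's bound. Both functions are nondecreasing and concave; for $\tau$ this follows from the joint convexity of $h$ and $h(a,p)=h(1-a,1-p)$. Their limits are $\tau(\infty)=1$ and $\kappa(\infty)=1/2$. The identity $h(\frac12,\frac12-\kappa(u))=u$ and Pinsker's inequality give

$$\tfrac13\min(1,\sqrt u)\le\kappa(u)\le\tau(u)\le\min(1,\sqrt{u/2}). \tag{2}$$

Both functions are asymptotic to $\sqrt{u/2}$ as $u\to0$. Our two rates are

$$r_n=\int_0^1\tau\Big(\frac{w(s)}n\Big)ds,\qquad r_n^*=\int_0^1\kappa\Big(\frac{w(s)}n\Big)ds. \tag{3}$$

For example, a deterministic bound $V\le v$ gives $w\equiv\log(1+v)$. Throughout, $C_\varepsilon$ depends on $\varepsilon$ only, and not on $n$, $T$ or $Y$.

## 3 Exact global rate of the empirical mean

**Theorem 1** *(a) Under (V1)–(V2), for all $\varepsilon\in(0,1)$ and $n\ge1$,*

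$$E\|G_n-G\|\le(1+\varepsilon)r_n+C_\varepsilon/\sqrt n.$$

*(b) For every $T$ there is a random finite union of intervals $H$ such that $\mathbf 1_H\in\mathcal C(T)$, $G$ is continuous and positive, and for all $\varepsilon\in(0,1)$ and $n\ge1$,*

$$E\|G_n-G\|\ge(1-\varepsilon)r_n-C_\varepsilon/\sqrt n.$$

In the almost sure statement, the cost of switching and the classical fluctuation add up exactly.

**Theorem 2** *Under (V1)–(V2), almost surely,*

$$\limsup_{n\to\infty}\frac{\|G_n-G\|}{r_n+\sqrt{\log\log(n)/(2n)}}\le1.$$

*For every $T$, equality holds almost surely for the set constructed in Theorem 1(b).*

The idea is that the smoothest fraction $s$ of the paths offers only about $e^{Q(s)}$ different places at which to deviate. The slope $w$ distributes this budget in the most harmful way. The proofs are in Sections A.3, A.4 and A.6.

## 4 Asymptotically minimax estimator

Each $L_i=\log(1+V_i)$ is observed, so rough paths can be given less weight. Put $K=\lceil n^{1/4}\rceil$ and $c_k=(k+1)^6$. Assign path $i$ to group $k\le K$ if $(k-1)^6\le L_i<k^6$, and to group $K+1$ if $L_i\ge K^6$. Let $n_k$ be the size of group $k$ and $a_k(x)$ the mean of its paths. Empty groups are omitted from sums involving $a_k$ or the slopes $u_k$ defined next.

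Take the greatest convex minorant of the origin and the points $(n_1+\dots+n_k,c_k)$, where $k\le K$ and $n_k>0$. Let $u_k>0$ be its slope over the segment belonging to group $k$, and put $u_{K+1}=\infty$. Define

$$\tilde G_n(x)=\frac12+\sum_{k=1}^{K+1}\frac{n_k}n\,\beta(u_k)\Big(a_k(x)-\frac12\Big), \tag{4}$$

where $\beta(\log\cosh z)=2z/\sinh(2z)$ for $z>0$, and $\beta(\infty)=0$. This estimator does not depend on $T$.

**Theorem 3** *Let $\varepsilon\in(0,1)$ and $n\ge1$.*

*(a) Under (V1)–(V2),*

$$E\|\tilde G_n-G\|\le(1+\varepsilon)r_n^*+C_\varepsilon/\sqrt n.$$

*(b) Every estimator $\hat G$ based on $Y_1,\dots,Y_n$, even one that uses $T$, satisfies*

$$\sup_{\mathcal C(T)}E\|\hat G-G\|\ge(1-\varepsilon)r_n^*-C_\varepsilon/\sqrt n.$$

The number $\kappa(u)$ is half the largest distance between two Bernoulli parameters with Hellinger affinity $e^{-u}$. The link between this affinity and affine estimators of a single linear functional is known from [Juditsky and Nemirovski(2009)]. Theorem 3 is proved in Sections A.3 and A.5.

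## 5 Applications

### 5.1 Convergence at the classical rates

Put

$$I(t)=\int_0^t\sqrt{T(y)/y}\,dy,\qquad t(y)=\inf\{t\ge0:yT(t)\le t\}.$$

**Theorem 4** *For every $T$ and $n$,*

$$\tfrac16I(t(n))\le\sqrt n\,r_n^*\le\sqrt n\,r_n\le I(t(n)). \tag{5}$$

*If $I(\infty)=\infty$, the maximal risk of $G_n$ over $\mathcal C(T)$ is asymptotic to $r_n$, and the minimax risk is asymptotic to $r_n^*$. For any $T$, each property below holds for all members of $\mathcal C(T)$ if and only if the condition beside it holds.*

| Property | Condition |
|---|---|
| $\lVert G_n-G\rVert=O(\sqrt{\log(n)/n})$ almost surely | $I(t)=O(\sqrt{\log t})$ |
| $\lVert G_n-G\rVert=O(\sqrt{\log\log(n)/n})$ almost surely | $I(t)=O(\sqrt{\log\log t})$ |
| $\sqrt n(G_n-G)$ has a tight Gaussian limit in $\ell^\infty[A,B]$ | $I(\infty)<\infty$ |

*Proof* By Lemma 1 in Section A.1,

$$\Phi(y):=\int_0^1\min(w,y)\,ds=\inf_{t\ge0}\{t+yT(t)\}.$$

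Hence $t(y)\le\Phi(y)\le2t(y)$. The identity $\min(1,\sqrt u)=\frac12\min(u,1)+\frac14\int_0^1\min(u,y)y^{-3/2}dy$ gives

$$\int_0^1\min(1,\sqrt{w/n})\,ds=\frac{\Phi(n)}{2n}+\frac1{4\sqrt n}\int_0^n\Phi(y)y^{-3/2}dy.$$

With $t(\cdot)$ in place of $\Phi$, the right side equals $I(t(n))/(2\sqrt n)$. This follows from Fubini's theorem, because $t<t(y)$ is equivalent to $y>t/T(t)$. Now (2) yields (5).

The same computation shows $T(t(n))\le t(n)/n\le I(t(n))/(2\sqrt n)$. Since also $t(n)\le n$,

$$I(t(n))\le I(n),\qquad I(\sqrt n)\le I(t(n))+2n^{1/4}\sqrt{T(t(n))}\le2I(t(n))+1.$$

Thus $I(\infty)=\infty$ implies $\sqrt n\,r_n^*\to\infty$, and Theorems 1 and 3 give the asymptotic risks. These inequalities also show that the three conditions are equivalent to $\sqrt n\,r_n$ being $O(\sqrt{\log n})$, $O(\sqrt{\log\log n})$ and $O(1)$, respectively.

The bounded differences inequality (Section A.6) gives $\|G_n-G\|=E\|G_n-G\|+O_P(n^{-1/2})$. If a condition fails, the correspondingly normalized error for the set of Theorem 1(b) therefore tends to infinity in probability along a subsequence. This proves necessity. Sufficiency in the first two rows follows from Theorem 2.

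For the third row, fix $y\in(0,1)$ and put $t=Q(1-y^2)$. Let $v(x)$ be the expected variation of $Y\mathbf 1_{\{L\le t\}}$ on $[A,x]$. The level sets of $\lfloor v/y^2\rfloor$ are at most $2e^t/y^2$ intervals. On each of them, the oscillation of $Y$ has second moment at most $2y^2$. Since $\int_0^1\sqrt{Q(1-y^2)}\,dy=I(\infty)/2$, the $L_2$ bracketing entropy integral is finite. This implies the central limit theorem [Ossiander(1987)]. □

In particular, (V1) and $E\log(1+V)<\infty$ imply $\|G_n-G\|=o(\sqrt{\log(n)/n})$ almost surely. To see this, let $T$ be the tail of $L$ and use $I(t)\le I(t_0)+(\log t\int_{t_0}^\infty T)^{1/2}$ for $t\ge t_0\ge1$. Finiteness of $EL^\alpha$ for all $\alpha<1$ does not even give the $O$-bound, since $T(t)\sim1/t$ yields $I(t)\sim\log t$.

### 5.2 Convergence for regularly varying tails

**Theorem 5** *Let $c>0$.*

*(a) If $T(t)\sim c/(t\log t)$, then $r_n\sim r_n^*\sim\sqrt{c\log(n)/n}$. The largest almost sure value of $\limsup\|G_n-G\|/\sqrt{\log(n)/n}$ over $\mathcal C(T)$ is $\sqrt c$.*

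*(b) If $T(t)\sim ct^{-\alpha}$ with $0<\alpha<1$, and $\gamma=\alpha/(1+\alpha)$, then*

$$r_n\sim c^{1-\gamma}(\alpha n)^{-\gamma}\,\gamma\int_0^\infty\tau(u)u^{-1-\gamma}du.$$

*The same formula with $\kappa$ holds for $r_n^*$. In particular, $G_n$ is not asymptotically minimax.*

*Proof* Let $\mu(y)$ be the Lebesgue measure of $\{w>y\}$. Then $\Phi(y)=\int_0^y\mu$, and for $\phi\in\{\tau,\kappa\}$,

$$\int_0^1\phi(w/n)\,ds=\int_0^\infty\phi'(u)\mu(nu)\,du. \tag{6}$$

In (a), minimizing $t+yT(t)$ gives $\Phi(y)\sim2\sqrt{2cy/\log y}$. The monotone density theorem [Bingham et al(1987), Section 1.7] gives $\mu(y)\sim\sqrt{2c/(y\log y)}$ at infinity and $\phi'(u)\sim(8u)^{-1/2}$ at zero. The range $u>\delta$ contributes at most $\mu(n\delta)=o(n^{-1/2})$ to (6). Up to a factor that tends to one as $\delta\to0$, the remaining range contributes

$$(8n)^{-1/2}\int_0^{n\delta}\mu(y)y^{-1/2}dy\sim\sqrt{c\log(n)/n}.$$

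Theorem 2 completes (a).

In (b), $\Phi(y)\sim(1+1/\alpha)(\alpha cy)^{1-\gamma}$, so $\mu(y)\sim c^{1-\gamma}(\alpha y)^{-\gamma}$. Since $y^\gamma\mu(y)$ is bounded and $\gamma<1/2$, dominated convergence applies in (6). Integration by parts gives the formula. The two constants differ because $\kappa\le\tau$, with strict inequality for large $u$. □

The set of Theorem 1(b) can be generated from a single uniform variable, and it satisfies (G1)–(G4) of [Poniatowski and Weißbach] with $\Gamma_{max}=G_{max}=1$. Their bound $D\le2$ thus fails in case (a) when $c>4$. In case (b) their rate fails by a power of $n$.

### 5.3 Convergence of the ratio

These examples do not harm the ratio itself when its numerator marks are free of $x$, because it evaluates $G_n$ at only $n$ points. Let $(S_i,\Delta_i,Y_i)$ be i.i.d., with $S_i$ real, $\Delta_i\ge0$ and $Y_i$ as in (V1). For intervals $J\subseteq[A,B]$ put

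$$\Psi_n(J)=\frac1n\sum_{i:S_i\in J}\frac{\Delta_i}{G_n(S_i)},$$

and define $\Psi_n^*(J)$ in the same way with $G$ in place of $G_n$.

**Theorem 6** *If $M=\|1/G\|<\infty$, then almost surely, for large $n$ and all $J$,*

$$|\Psi_n(J)-\Psi_n^*(J)|\le2M\sqrt{\log(n)/n}\;\Psi_n^*(J).$$

*Proof* Condition on observation $i$, with $S_i\in[A,B]$. By Hoeffding's inequality, $|G_n(S_i)-G(S_i)|$ exceeds $y_n=\sqrt{2\log(n)/n}+1/n$ with probability at most $2n^{-4}$. By a union bound and the Borel–Cantelli lemma, eventually $|G(S_i)/G_n(S_i)-1|\le y_n/(M^{-1}-y_n)$ for all such $i\le n$. □

## References

[Bingham et al(1987)] Bingham NH, Goldie CM, Teugels JL (1987) Regular Variation. Cambridge University Press

[Blanchard and Voráček(2024)] Blanchard M, Voráček V (2024) Tight bounds for local Glivenko-Cantelli. Algorithmic Learning Theory; arXiv:2308.01896

[Blanchard et al(2024)] Blanchard M, Cohen D, Kontorovich A (2024) Correlated binomial process. Proceedings of Machine Learning Research 247:551–595

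[Bovier and Kurkova(2004)] Bovier A, Kurkova I (2004) Derrida's generalized random energy models 2: models with continuous hierarchies. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 40:481–495

[Chung(1949)] Chung KL (1949) An estimate concerning the Kolmogoroff limit distribution. Transactions of the American Mathematical Society 67:36–50

[Cohen et al(2024)] Cohen D, Kontorovich A, Weiss R (2024) The empirical mean is minimax optimal for local Glivenko-Cantelli. arXiv:2410.02835

[Derrida(1985)] Derrida B (1985) A generalization of the random energy model which includes correlations between energies. Journal de Physique Lettres 46:401–407

[Fedotov et al(2003)] Fedotov A, Harremoës P, Topsøe F (2003) Refinements of Pinsker's inequality. IEEE Transactions on Information Theory 49:1491–1498

[Gut(1986)] Gut A (1986) Law of the iterated logarithm for subsequences. Probability and Mathematical Statistics 7:27–58

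[Hoeffding(1963)] Hoeffding W (1963) Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58:13–30

[Juditsky and Nemirovski(2009)] Juditsky A, Nemirovski A (2009) Nonparametric estimation by convex programming. Annals of Statistics 37:2278–2300

[McDiarmid(1989)] McDiarmid C (1989) On the method of bounded differences. In: Surveys in Combinatorics, Cambridge University Press, pp 148–188

[Ossiander(1987)] Ossiander M (1987) A central limit theorem under metric entropy with $L_2$ bracketing. Annals of Probability 15:897–919

[Poniatowski and Weißbach] Poniatowski W, Weißbach R. Strong consistency for delta sequence ratios. Manuscript, Technische Universität Dortmund

[Vajda(1970)] Vajda I (1970) Note on discrimination information and variation. IEEE Transactions on Information Theory 16:771–773

[van der Vaart and Wellner(1996)] van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer

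## A Proofs

Throughout, $\phi$ is $\tau$ or $\kappa$, $\phi'$ is its right derivative, and $R=\int_0^1\phi(w/n)\,ds$. A term $q\,\phi(e/q)$ is zero when $q=0$.

### A.1 The convex minorant

The first lemma is a standard majorization argument.

**Lemma 1** *For $y>0$ we have $\int_0^1\min(w,y)=\inf_{t\ge0}\{t+yT(t)\}$. If $v\ge0$ is measurable and $\int_0^sv\le Q(s)$ for all $s<1$, then $\int_0^1\phi(v/n)\le R$.*

*Proof* Every nondecreasing $g\ge0$ satisfies

$$\int_0^1\min(g,y)=\inf_{0\le s<1}\Big\{\int_0^sg+y(1-s)\Big\}.$$

For $g=w$ we may replace $W$ by $Q$ on the right, as both have the same affine minorants. Since $Q(s)\le t$ is equivalent to $T(t)\le1-s$, the first claim follows.

Let $v^*$ be the nondecreasing rearrangement of $v$. The function $s\mapsto\int_0^sv^*$ is convex and at most $\int_0^sv\le Q(s)$, so it is at most $W(s)$. The display gives $\int\min(v,y)\le\int\min(w,y)$ for all $y$. Now use the representation $\phi(u)=\int_{(0,\infty)}\min(u,y)\,d(-\phi')(y)$. □

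### A.2 Two inequalities for means

Put $\beta_\tau\equiv1$ and $\beta_\kappa=\beta$. Since $\tanh z\le z\le\frac12\sinh 2z$, we have $e^{-2u}\le\beta_\phi(u)\le1$.

**Lemma 2** *For $a,p\in[0,1]$ and $0<u<\infty$,*

$$\big|\tfrac12+\beta_\phi(u)(a-\tfrac12)-p\big|\le\phi(u)+\phi'(u)\,(h(a,p)-u). \tag{7}$$

*Proof* For $\tau$, combine $|a-p|\le\tau(h(a,p))$ with concavity.

For $\kappa$, write $u=\log\cosh z$. Then $\kappa(u)=\frac12\tanh z$ and $\kappa'(u)=1/\sinh2z$. Put $y=pe^z+(1-p)e^{-z}$. The variational formula for relative entropy gives $h(a,p)\ge2z(a-\frac12)-\log y$. Moreover,

$$u+\log y\le y\cosh z-1=\sinh^2z+(p-\tfrac12)\sinh2z.$$

Combining these inequalities and dividing by $\sinh2z$ gives (7) without the absolute value. For the other sign, replace $(a,p)$ by $(1-a,1-p)$. □

For $k\ge3$ put $b_k=\lfloor e^{2k-4}/(2k)\rfloor\ge1$.

**Lemma 3** *For each $\eta\in(0,1)$ there is $m(\eta)$ with the following property. Let $k>m(\eta)$, $n\ge1$, $0<q\le1$ and $\eta/4\le p\le a\le1-\eta/4$. Suppose that*

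$$nq\,h(a,p)\le(1-\eta)(2k-1).$$

*Put $f(j)=P(\mathrm{Bin}(j,p)\ge ja)$ and $\zeta(j)=(1-f(j)/4)^{b_k}$. Then $N\sim\mathrm{Bin}(n,q)$ satisfies $E\zeta(N)\le\eta^2$ and $E[N\zeta(N)]\le\eta^2nq$.*

*Proof* Constants in this proof depend on $\eta$ only. Write $h=h(a,p)$, so that $h\le C$.

The law $\mathrm{Bin}(j,a)$ gives the interval $[ja,ja+\sqrt j]$ probability at least $c>0$. For large $j$ this follows from the Berry–Esseen theorem, and for the remaining $j$ it holds because the interval contains $\lceil ja\rceil$. On this interval, the log likelihood ratio against $\mathrm{Bin}(j,p)$ is at most

$$jh+\sqrt j\,\log\frac{a(1-p)}{p(1-a)}\le jh+C\sqrt j\,(a-p)\le jh+C\sqrt{jh}.$$

Thus $f(j)\ge c\exp(-jh-C\sqrt{jh})$. It follows that $b_kf(j)\to\infty$ and $\zeta(j)\to0$ as $k\to\infty$, uniformly over $jh\le(2-\eta)k$.

The variable $Nh$ has mean at most $(2-2\eta)k$ and variance at most $nqh^2\le Ck$. Chebyshev's inequality gives $P(Nh>(2-\eta)k)\le C/k$. The same bound holds for the size-biased law $1+\mathrm{Bin}(n-1,q)$, under which the mean of $Nh$ grows by at most $C$. Both claims follow. □

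### A.3 Upper bounds

We prove Theorems 1(a) and 3(a) together, in five steps. Let $\hat G$ be (4) with $\beta_\phi$ in place of $\beta$. For $\phi=\tau$ this is $G_n$. Fix $m\ge1$. We may assume that $n$ exceeds any number depending on $m$ alone, because the error is at most one.

Let $q_k$ be the probability of group $k$, and let $p_k(x)$ be the conditional mean of $Y(x)$ in that group. Write $E'$ for expectation given all group labels. Given the labels, the groups are independent i.i.d. samples. With $d_k=\frac12+\beta_\phi(u_k)(a_k-\frac12)-p_k$,

$$n(\hat G-G)=\sum_{k\le K+1}n_kd_k+\sum_{k\le K+1}(n_k-nq_k)p_k. \tag{8}$$

*Step 1: the budget.* Put $\rho=(1+2/m)^6$. We claim that numbers $e_1,\dots,e_{K+1}\ge0$ with $e_1+\dots+e_k\le c_k$ for all $k$ satisfy

$$\sum_{k>m}q_k\,\phi\Big(\frac{e_k}{nq_k}\Big)\le\rho R. \tag{9}$$

Divide $(0,1)$ into consecutive intervals of lengths $q_1,\dots,q_{K+1}$, open on the left. Put $v=e_k/(\rho q_k)$ on the $k$th interval if $k>m$, and $v=0$ otherwise. A point $s$ of the $k$th interval, $k>m$, satisfies $s>P(L<(k-1)^6)$. By (V2),

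$$Q(s)\ge(k-1)^6\ge c_k/\rho\ge\int_0^sv.$$

Lemma 1 and $\phi(\rho u)\le\rho\phi(u)$ prove (9).

*Step 2: the group sizes.* We have $E|n_k-nq_k|\le\sqrt{nq_k}$. If $nq_k<k$, this is at most $\sqrt k$. Otherwise (2) bounds it by $3k^{-1/2}nq_k\phi(k/(nq_k))$. Use the Cauchy–Schwarz inequality for $k\le m$, and (9) with $e_k=k$ for the other terms. This gives

$$\sum_kE|n_k-nq_k|\le\sqrt{mn}+(K+1)^{3/2}+3m^{-1/2}\rho nR. \tag{10}$$

*Step 3: discretization.* For $k\le K$, let $v_k(x)\le e^{k^6}$ be the expected variation on $[A,x]$ of a path from group $k$. For $0<\delta\le1$, call the level sets of $\lfloor v_k/\delta\rfloor$ the $\delta$-cells. They are intervals, possibly single points, and there are at most $2e^{k^6}/\delta$ of them. By monotone convergence, the expected oscillation of a path from group $k$ on a cell is at most $\delta$.

Put $\delta_k=e^{-k^5}$, and let $\pi_k$ map each $\delta_k$-cell to a fixed point of that cell. Define

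$$\Omega_k=n_k\|(a_k-p_k)-(a_k-p_k)\circ\pi_k\|.$$

For $k\le\log n$ we use Lemma 3.4.2 of [van der Vaart and Wellner(1996)]. It states that, for an i.i.d. sample of size $N$ and a class of functions with $|g|\le1$ and $Eg^2<\sigma^2$,

$$E\sup_g\Big|\sum_{i\le N}(g(Y_i)-Eg)\Big|\le C\Big(\mathcal J\sqrt N+\frac{\mathcal J^2}{\sigma^2}\Big),\qquad \mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(y)}\,dy.$$

Here $N_{[\,]}$ is the $L_2$ bracketing number and $C$ is absolute. Apply this to the functions $Y\mapsto Y(x)-Y(\pi_kx)$ with $\sigma^2=2\delta_k$. Intersecting the $y^2$-cells with the $\delta_k$-cells gives $N_{[\,]}(y)\le6e^{k^6}/y^2$ for $y\le\sigma$. Hence $\mathcal J\le C\sigma k^3$, and

$$E'\Omega_k\le C(k^3e^{-k^5/2}\sqrt n+k^6).$$

For $k>\log n$, let $O_D$ be the sum of the oscillations of the paths of group $k$ on the cell $D$. Put $\lambda=k^5-k>0$. Each oscillation lies in $[0,1]$, so $E'e^{\lambda O_D}\le\exp(n\delta_ke^\lambda)\le e$. Therefore

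$$E'\Omega_k\le n\delta_k+E'\max_DO_D\le1+\frac{1+\log2+k^6+k^5}{\lambda}\le Ck.$$

Summing both bounds gives $\sum_{k\le K}E'\Omega_k\le C(\sqrt n+\log^7n+K^2)\le C\sqrt n$.

Finally, $d_k=\beta_\phi(u_k)(a_k-p_k)+(1-\beta_\phi(u_k))(\frac12-p_k)$. We have $\|p_k-p_k\circ\pi_k\|\le\delta_k$ and $n_k(1-\beta_\phi(u_k))\le2n_ku_k\le2c_k$. Since $\sum c_k\delta_k<\infty$,

$$\sum_{k\le K}n_kE'\|d_k-d_k\circ\pi_k\|\le C\sqrt n. \tag{11}$$

*Step 4: the main term.* Put

$$h_j(x)=h(a_j(\pi_jx),p_j(\pi_jx)),\qquad F_k=\max_x\sum_{j\le k}n_jh_j(x).$$

By Theorem 1 of [Hoeffding(1963)], the conditional probability of $n_jh_j(x)>y$ is at most $2e^{-y}$. With $\theta=k/(k+1)$, integration gives $E'e^{\theta n_jh_j(x)}\le2k+1$.

The common refinement of partitions into intervals has at most as many cells as the partitions have together. So $(\pi_1x,\dots,\pi_kx)$ takes at most $2ke^{k^6+k^5}$ values. Conditional independence and Jensen's inequality give

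$$E'F_k\le\frac{k+1}k\big(k^6+k^5+\log(2k)+k\log(2k+1)\big)\le\frac{k+1}k(k^6+5k^5)\le c_k.$$

For a nonempty group $k\le K$, let $k^+\le K$ be the next nonempty group, and put $\gamma_k=\phi'(u_k)-\phi'(u_{k^+})$. For the last such group put $\gamma_k=\phi'(u_k)$. These numbers are nonnegative and depend only on the labels. If $\gamma_k>0$, the convex minorant touches the $k$th point, so $\sum_{j\le k}n_ju_j=c_k$. By (7) and summation by parts, for every $x$,

$$\sum_{k\le K}n_k|d_k(\pi_kx)|-\sum_{k\le K}n_k\phi(u_k)\le\sum_k\gamma_k\sum_{j\le k}n_j(h_j(x)-u_j)\le\sum_k\gamma_k(F_k-c_k).$$

The last expression is free of $x$ and has nonpositive conditional mean. Thus

$$E\sup_x\sum_{k\le K}n_k|d_k(\pi_kx)|\le\sum_{k\le K}E[n_k\phi(u_k)]. \tag{12}$$

*Step 5: conclusion.* Put $e_k=E[n_ku_k]$ for $k\le K$, and $e_{K+1}=K^5$. These numbers satisfy the hypothesis of Step 1. Jensen's inequality under the measure $n_k\,dP/(nq_k)$ gives

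$$E[n_k\phi(u_k)]\le nq_k\,\phi\Big(\frac{e_k}{nq_k}\Big),\qquad k\le K.$$

Since $e_{K+1}/n\ge n^{1/4}$, for large $n$ we also have

$$\|d_{K+1}\|\le\phi(\infty)\le\Big(1+\frac1m\Big)\phi\Big(\frac{e_{K+1}}{nq_{K+1}}\Big).$$

By (2), the terms $nq_k\phi(e_k/(nq_k))$ with $k\le m$ sum to at most $\sqrt{nc_m}$. Combining (8)–(12),

$$E\|\hat G-G\|\le(1+m^{-1}+3m^{-1/2})(1+2/m)^6R+C_m/\sqrt n,$$

where $C_m$ depends on $m$ only. Choose $m$ large in terms of $\varepsilon$. □

### A.4 The extremal random set

We prove Theorem 1(b) in two steps.

*Step 1: construction.* For $k\ge2$ let $s_k=\sup\{s<1:W(s)\le k^2\}$. Then $s_2>0$ and $s_k\uparrow1$. From now on, $q_2=s_2$ and $q_k=s_k-s_{k-1}$ for $k\ge3$. We have $\int_{s_{k-1}}^{s_k}w\le2k-1$ and $\int_0^{s_m}w\le m^2$. Jensen's inequality and (2) give, for $m\ge2$,

$$\sum_{k>m}q_k\,\phi\Big(\frac{2k-1}{nq_k}\Big)\ge\int_{s_m}^1\phi(w/n)\,ds\ge R-\frac m{\sqrt n}. \tag{13}$$

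We build a tree of intervals. The root has level 2 and core $[A,B]$. For $k\ge3$, cut the core of each node of level $k-1$ into $(2k-1)b_k$ equal intervals, which are its children. The core of a child is its closed middle third. Each child $\sigma$ receives a parameter $p_\sigma$, so that each value $j/(2k)$, $1\le j\le2k-1$, occurs $b_k$ times among the siblings.

To generate $H$, draw $U$ uniformly on $(0,1)$.

- If $U\le s_2$, the subject has class 2, and $H$ is $[A,B]$ or empty with equal probabilities.
- If $s_{k-1}<U\le s_k$ with $k\ge3$, the subject has class $k$. Select each node $\sigma$ of level $k$ independently with probability $p_\sigma$. For each selected node, include in $H$ an interval $[\xi,\xi')$ whose endpoints are independent and uniform on the open left and right thirds of that node.

Level $k$ has at most $e^{(k-1)(k-2)}$ nodes. In class $k\ge3$, therefore,

$$L\le\log3+(k-1)(k-2)\le(k-1)^2\le W(U)\le Q(U).$$

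In class 2, $L=0$. As $P(Q(U)>t)=T(t)$, we have $\mathbf 1_H\in\mathcal C(T)$. This holds for any choice of the parameters $p_\sigma$. Each class has a continuous coverage probability, so $G$ is continuous. Moreover $G\ge s_2/2$.

*Step 2: a point of large deviation.* Fix $\eta\in(0,1/5)$ and an integer $m\ge\max(m(\eta),1/\eta)$. Choose a node of level $m$ such that it and all its ancestors other than the root have parameter $1/2$. On its core $J$,

$$n(G_n-G)(x)=\Sigma_n+Z_n(x).$$

Here $\Sigma_n$ is the centered contribution of the classes up to $m$. It is free of $x$, and it is a sum of $n$ i.i.d. centered Bernoulli$(s_m/2)$ variables. The term $Z_n(x)$ is the centered contribution of the other classes. Put $Z_n=\sup_{x\in J}Z_n(x)$.

We descend from the chosen node. At a level $k>m$ with $q_k=0$, take any child. Otherwise put $\nu=nq_k$ and $u=(2k-1)/\nu$. Choose $(a_0,p_0)$ with $h(a_0,p_0)\le u$ and $a_0-p_0=\tau(u)$, and set

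$$(a,p)=(1-\eta)(a_0,p_0)+\eta(y,y).$$

Since $k\ge1/\eta$, we can choose $y\in[1/4,3/4]$ so that $p$ is one of the values $j/(2k)$. Then $a-p=(1-\eta)\tau(u)$. By convexity $h(a,p)\le(1-\eta)u$, so Lemma 3 applies.

Let $N\sim\mathrm{Bin}(n,q_k)$ be the number of subjects of class $k$. For each of the $b_k$ children with parameter $p$, count the subjects that selected it. Given the classes and the earlier steps, these counts are independent $\mathrm{Bin}(N,p)$ variables. Let $X'$ be the first count and $X$ the largest, and move to a child with count $X$.

The event $\mathcal E=\{X<Na\}$ has conditional probability at most $\zeta(N)$. The bound $|X'-Np|\le N$ and the Cauchy–Schwarz inequality, each combined with Lemma 3, give

$$E\big[|X'-Np|\mathbf 1_{\mathcal E}\big]\le\eta\min(\nu,\sqrt\nu)\le3\eta\,\nu\tau(u),$$

where the last step uses (2). Since $X\ge X'$,

$$E(X-\nu p)=E(X-Np)\ge(a-p)E[N\mathbf 1_{\mathcal E^c}]-3\eta\,\nu\tau(u)\ge(1-5\eta)\,\nu\tau(u).$$

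The nested cores along the descent meet in a point $x^*\in J$. The value $Z_n(x^*)$ is the sum of the terms $X-\nu p$ over all levels $k>m$, and their expected absolute values sum to at most $2n$. By (13),

$$EZ_n\ge(1-5\eta)\,nr_n-m\sqrt n. \tag{14}$$

As $E\Sigma_n=0$, Theorem 1(b) follows with $\eta=\varepsilon/5$. □

### A.5 Minimax lower bound

Fix $n$, $\eta\in(0,1/5)$ and an integer $m\ge\max(m(\eta),2)$. Keep the tree and the classes of Section A.4, but draw the parameters at random. For a node of level $k>m$ with $q_k>0$, put

$$p_\sigma=\tfrac12+\omega_\sigma g_k,\qquad g_k=(1-\eta)\,\kappa\Big(\frac{2k-1}{nq_k}\Big),$$

where the $\omega_\sigma$ are independent uniform signs. All other parameters are $1/2$. Each sign configuration defines a member of $\mathcal C(T)$, with mean $G_\omega$. By convexity and $h(\frac12,\frac12-\kappa(u))=u$, Lemma 3 applies to $(a,p)=(\frac12,\frac12-g_k)$.

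Reveal the classes, selections and endpoints of all $n$ subjects. Let $\omega'$ be a conditionally independent draw from the posterior law of $\omega$. The triangle inequality gives, for every estimator,

$$2E\|\hat G-G_\omega\|\ge E\|G_\omega-G_{\omega'}\|.$$

Given the classes, the prior and the likelihood factorize over nodes. Hence the pairs $(\omega_\sigma,\omega'_\sigma)$ are independent given the classes. Let $N$ be the size of class $k$, and let $P_\pm$ be the mass function of $\mathrm{Bin}(N,\frac12\pm g_k)$. A pair at level $k$ equals $(1,-1)$ with conditional probability

$$\frac12\sum_j\frac{P_+(j)P_-(j)}{P_+(j)+P_-(j)}\ge\frac14\sum_{j\ge N/2}P_-(j)=\frac{f(N)}4.$$

Descend through the tree, choosing a child with pair $(1,-1)$ whenever one exists and the first child otherwise. At a level $k>m$ with $q_k>0$, no such child exists with probability at most $E\zeta(N)\le\eta^2$. At the limit point, this level contributes $2q_kg_k$ to $G_\omega-G_{\omega'}$ on success, and at least $-2q_kg_k$ on failure. By (13),

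$$E\|\hat G-G_\omega\|\ge(1-2\eta^2)\sum_{k>m}q_kg_k\ge(1-2\eta^2)(1-\eta)\,r_n^*-\frac m{\sqrt n}.$$

The maximal risk is at least this average risk, which proves Theorem 3(b). □

### A.6 Almost sure convergence

We prove Theorem 2. Put $\ell_n=\sqrt{\log\log(n)/(2n)}$.

*Upper bound.* The sequence $D_n=n\|G_n-G\|$ is a submartingale, and replacing one path changes $D_n$ by at most one. The bounded differences inequality [McDiarmid(1989)] gives $Ee^{\lambda(D_n-ED_n)}\le e^{n\lambda^2/8}$ for all real $\lambda$. By Doob's inequality, for $y>0$,

$$P\Big(\max_{j\le n}D_j>ED_n+y\Big)\le e^{-2y^2/n}.$$

Fix $\theta>1$. For $y=\theta n\ell_n$, these probabilities are summable along $N_j=\lceil\theta^j\rceil$. By Theorem 1(a), almost surely for large $j$ and $N_{j-1}<n\le N_j$,

$$\|G_n-G\|\le\frac{N_j}n\Big((1+\varepsilon)r_{N_j}+C_\varepsilon N_j^{-1/2}+\theta\ell_{N_j}\Big).$$

Both $r_n$ and $\ell_n$ are eventually nonincreasing. Letting $\theta\downarrow1$ and $\varepsilon\downarrow0$ proves the upper bound.

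*Lower bound.* Use the notation of Section A.4, with $m$ so large that also $1-s_m\le\eta$. Replacing one subject changes $Z_n$ by at most one. It leaves $Z_n$ unchanged if the old and new classes are both at most $m$. The Doob martingale differences of $Z_n$ are therefore bounded by one and have conditional variances at most $\eta$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

$$Ee^{-\lambda(Z_n-EZ_n)}\le e^{n\eta\lambda^2},\qquad0\le\lambda\le1.$$

For large $n$, the choice $\lambda=2\ell_n/\sqrt\eta$ gives

$$P\big(Z_n<EZ_n-4\sqrt\eta\,n\ell_n\big)\le(\log n)^{-2}.$$

This is summable along $n=2^j$.

For sums of i.i.d. centered variables with finite variance, the law of the iterated logarithm holds along $n=2^j$ with its usual constant [Gut(1986)]. The summands of $\Sigma_n$ have variance at least $(1-\eta^2)/4$. Hence, almost surely, $\Sigma_n\ge(1-\eta)n\ell_n$ for infinitely many $n=2^j$. Together with (14), this shows that almost surely, infinitely often,

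$$\|G_n-G\|\ge(1-5\eta)\,r_n+(1-\eta-4\sqrt\eta)\,\ell_n-\frac m{\sqrt n}.$$

The set $H$ depends on neither $\eta$ nor $m$. Letting $\eta\downarrow0$ along a sequence completes the proof. □
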